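\documentclass[10pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[textwidth=5.8in,textheight=8.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bfseries A Square-Root Threshold for Meeting Deadlines\\ under Battery Recharging Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A battery-powered device executes an offline batch of $n$ non-preemptive jobs with deadlines. Each recharge takes a setup time plus time proportional to the energy acquired. Kumar, Nasiri, Paul, and Gopalakrishnan showed that neither the number of tardy jobs nor the maximum tardiness has a finite approximation ratio unless P$=$NP, and they proposed additive guarantees as an open direction. We determine the exponent of the best additive guarantee for both objectives. If $N^*$ jobs can meet their deadlines, then our deterministic polynomial-time algorithm meets $N^*-O(\sqrt{N^*}\log^{3/2}N^*)$ deadlines. The bound holds under partial and complete recharging, with any initial charge, and it does not depend on the numbers in the input. It yields a polynomial-time approximation scheme for the number of timely jobs. It also yields an additive error of $O(\ell\sqrt n\log^{3/2}n)$ for maximum tardiness, where $\ell$ is the duration of a full recharge plus the longest job. Conversely, when the setup time is part of the input, it is NP-hard for every $\varepsilon>0$ to distinguish batches in which all deadlines can be met from batches in which every schedule has more than $n^{1/2-\varepsilon}$ jobs that are each late by more than $\ell n^{1/2-\varepsilon}$. The lower bound uses Behrend's progression-free sets.
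\end{abstract}

\section{Introduction}
\label{sec:intro}

A drone operator who has promised delivery times would like to serve the orders in the sequence in which they are due. The battery can make this sequence expensive. Suppose that the battery holds ten units, that docking at the charger takes five minutes before any energy flows, and that the orders, listed by deadline, need $7,6,3,4,7,6,3,4,\ldots$ units. In that sequence the drone docks three times for every four trips. If the operator exchanges the two middle trips of each four, then it docks only twice. The deadline sequence therefore falls five minutes further behind with every four deliveries.

The operator can avoid such losses by treating many orders together as a bin packing problem, but this moves some orders far from their promised times. Packing a few orders at a time keeps them near those times, but each packing may waste some capacity, and the waste accumulates. We ask how well a polynomial-time scheduler can balance these two effects.

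\subsection{The Deadline Problem}

We use the Scheduling-and-Charging Problem of Kumar, Nasiri, Paul, and Gopalakrishnan~\cite{kumar}, which we define in \cref{sec:model}. Its two deadline objectives are the number of tardy jobs $U$ and the maximum tardiness $T_{\max}$. With setup times and unequal energy demands, Kumar et al.\ give exact algorithms that take exponential time. They also prove that deciding whether every deadline can be met is strongly NP-hard, which excludes every multiplicative guarantee unless P$=$NP. They give no approximation guarantee for either objective, and they list additive guarantees among their open problems.

Bin packing, which is essentially the case of a common deadline, suggests that the additive error should be polylogarithmic~\cite{kk,hr}. We show that distinct deadlines change the answer to $n^{1/2\pm o(1)}$.

\subsection{Results}

Let $N^*$ be the largest number of jobs that can meet their deadlines, and let $\ell$ be the duration of a recharge from empty to full plus the longest execution time. \Cref{tab:summary} summarizes the bounds, which hold under both recharging policies.

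\begin{table}[h]
\caption{Additive error in polynomial time. The lower bounds hold for every $\varepsilon>0$ when the setup time is part of the input.}
\label{tab:summary}
\centering
\begin{tabular}{lll}
\toprule
Objective & Achievable & NP-hard (\cref{thm:hard})\\
\midrule
$U$ & $O(\sqrt{N^*}\log^{3/2}N^*)$ (\cref{thm:tardy}) & $n^{1/2-\varepsilon}$\\
$T_{\max}$ & $O(\ell\sqrt n\log^{3/2}n)$ (\cref{thm:tmax}) & $\ell n^{1/2-\varepsilon}$\\
\bottomrule
\end{tabular}
\end{table}

The algorithm for $U$ uses no extra speed or capacity and does not relax any deadline. Its error is independent of the battery capacity, the setup time, and the job lengths, all of which may be encoded in binary. Because the error is sublinear in $N^*$, we also obtain a polynomial-time approximation scheme (PTAS) for maximizing the number of timely jobs (\cref{cor:ptas}).

The two lower bounds hold simultaneously, and already for unit execution times. Permission to discard $n^{1/2-\varepsilon}$ jobs \emph{and} to finish all the others $\ell n^{1/2-\varepsilon}$ late does not make the problem tractable.

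The algorithm rests on a division of a near-optimal schedule into two parts. Early in the schedule, we may be unable to free the time of one recharge by discarding few jobs. We show that deadline order is nearly optimal in that part, so a dynamic program can handle it. The later part has a few recharges' worth of slack, and there we round a linear program in blocks of about $\sqrt{N^*}$ jobs. For the lower bound, we use a progression-free set to build rounds that each waste almost a constant fraction of a battery, in the sense of $n^{-o(1)}$, even if some jobs move between rounds.

\subsection{Scope}

We study one device, an offline batch available at time zero, unweighted jobs, and a constant charging rate. The lower bound sets the setup time equal to the battery capacity; it does not determine the threshold for a fixed setup time. The algorithms use the ellipsoid method, and we have not implemented them.

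\section{System Model}
\label{sec:model}

We first recall the model of~\cite{kumar}. We then introduce a description of schedules that lets us treat both policies together.

\subsection{Jobs, Battery, and Schedules}

Job $j$ has execution time $e_j\ge0$, energy demand $b_j\ge0$, and deadline $d_j$. We index the jobs so that $d_1\le\cdots\le d_n$. The battery has capacity $B>0$ and initial energy $B_0\in[0,B]$, and $b_j\le B$ for all $j$. The setup time is $h\ge0$. All these parameters are integers.

The device executes one job at a time, without preemption or idling, and a job may start only if the battery covers its demand. Before any job, the device may acquire $q>0$ units of energy in $h+q$ time units. \emph{Partial recharging} permits any amount that fits. \emph{Complete recharging} requires that the battery be filled. Two consecutive recharges can be merged without delaying anything. A job is \emph{timely} if its completion time $C_j$ is at most $d_j$. We write $U$ for the number of other jobs and $T_{\max}=\max_j(C_j-d_j)^+$, where $x^+=\max\{x,0\}$. Stars denote optimal values, so $N^*=n-U^*$.

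We put
\[
 p_j=e_j+b_j,\qquad \Delta=h+B,\qquad \ell=\Delta+\max_j e_j .
\]
For a set $X$ of jobs, $e(X)$, $b(X)$, and $p(X)$ are the corresponding sums, and $b(X)$ is the \emph{load} of $X$. Inside asymptotic bounds, $\log x$ stands for $\log_2(x+2)$. If the device has executed the jobs $X$, has recharged $K$ times, and holds $\beta$ units, then conservation of energy shows that the elapsed time is
\begin{equation}
 p(X)+hK+\beta-B_0 .
 \label{eq:clock}
\end{equation}

\subsection{Plans}

A \emph{plan} is a sequence $G_0,G_1,\ldots,G_K$ of disjoint, possibly empty lists of jobs, called \emph{groups}, with \emph{budgets} $\beta_i$. We require $b(G_i)\le\beta_i\le B$ and $\beta_0\le B_0$. A plan need not contain every job. It reserves time $r_i\le\Delta$ for a recharge before $G_i$, where
\[
\begin{array}{lll}
 \text{partial:} & r_1=h+(\beta_0+\beta_1-B_0)^+, & r_i=h+\beta_i\quad(i\ge2),\\[2pt]
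 \text{complete:} & r_1=h+B-B_0+\beta_0, & r_i=h+\beta_{i-1}\quad(i\ge2).
\end{array}
\]
Let $W_i=r_1+\cdots+r_i$, with $W_0=0$. For $j\in G_i$, let $X_j$ consist of $j$ and the jobs that precede it. The \emph{nominal time} and \emph{virtual time} of $j$ are
\[
 \widehat C_j=W_i+e(X_j),\qquad V_j=p(X_j)+hi-B_0 .
\]
A plan is \emph{timely} if $\widehat C_j\le d_j$ for all its jobs. It is \emph{tight} if every budget equals the load of its group. Its \emph{end} is the nominal time of its last job, or zero if it has no jobs.

\begin{lemma}[Plans and schedules]
\label{lem:plans}
Under either policy:
\begin{enumerate}[label=(\alph*),nosep]
\item A plan can be executed so that each of its jobs completes by its nominal time.
\item Deleting jobs or lowering budgets increases no nominal time. Deleting a whole group $G_i$ with $i\ge2$ lowers all later nominal times by $h+\beta_i+e(G_i)$.
\item Some tight timely plan contains $N^*$ jobs.
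\item In a tight plan, $V_j\le\widehat C_j\le V_j+2B$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), before $G_i$ with $i\ge1$ we fill the battery under complete recharging, and we raise it to $b(G_i)$, if it is lower, under partial recharging. This takes at most $r_i$. Part (b) follows from the formulas for $r_i$.

Write $P_i=b(G_0\cup\cdots\cup G_i)$. For (c), divide an optimal schedule into groups at its recharges. Under complete recharging, the nominal times of the resulting tight plan are the true times. Under partial recharging, the schedule spends at least $hi+(P_i-B_0)^+$ time recharging before $G_i$. Let $i_0$ be the last index with $P_{i_0}\le B_0$, and merge $G_0,\ldots,G_{i_0}$ into the initial group. The tight plan then reserves $h(i-i_0)+P_i-B_0$ before each later $G_i$, which is no more. In both cases we finish by deleting the tardy jobs and tightening the budgets.

For (d), the difference $\widehat C_j-V_j$ equals $B_0-b(X_j)$ if $i=0$. For $i\ge1$ it equals $B+P_{i-1}-b(X_j)$ under complete recharging and $(B_0-P_1)^++P_i-b(X_j)$ under partial recharging. Each of these lies in $[0,2B]$.
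\end{proof}

\section{Minimizing the Number of Tardy Jobs ($U$)}
\label{sec:tardy}

Having described schedules through plans, we now prove the main algorithmic result.

\begin{theorem}[Additive guarantee for $U$]
\label{thm:tardy}
Under either policy, a deterministic polynomial-time algorithm finds a schedule with
\[
 U\le U^*+O\bigl(\sqrt{N^*}\log^{3/2}N^*\bigr).
\]
The implied constant is absolute.
\end{theorem}

The algorithm tries every $N\in\{1,\ldots,n\}$, and we analyze the trial with $N=N^*$. (If $N^*=0$, then every schedule is optimal.) Put $L=\lceil\sqrt N\rceil$. We first bound the time horizon. We then divide a near-optimal plan into a front and a back, and give a procedure for each.

\subsection{Bounding the Horizon}

For $0\le v\le n$ and $Z\in\{0,\Delta,2\Delta,\ldots,6N^2\Delta\}$, the \emph{capped instance} $I(v,Z)$ consists of the jobs $1,\ldots,v$ with deadlines $\min\{d_j,Z\}$. The corresponding \emph{tail} consists of the jobs $v+1,\ldots,n$, regarded as ordinary jobs of length $e_j+\Delta$ on a machine that starts at time $Z$. The Moore--Hodgson algorithm~\cite{moore} maximizes the number of timely tail jobs. We can execute those jobs after any timely plan for $I(v,Z)$ by filling the battery before each of them.

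\begin{lemma}[Bounded horizon]
\label{lem:horizon}
For some $v$ and $Z$, the maximum numbers of timely jobs in $I(v,Z)$ and in its tail sum to at least $N-1$.
\end{lemma}
\begin{proof}
Take a tight timely plan on a set $X$ of $N$ jobs. Let $g$ be its first job with $e_g\ge(2N+1)\Delta$, and let $T=\widehat C_g$. If there is no such job, then put $T=\infty$. Let $v$ be the number of jobs with $d_j<T$, and let $X'=X\cap\{1,\ldots,v\}$. Every job of $X'$ precedes $g$, if $g$ exists, and has execution time below $(2N+1)\Delta$.

Restrict the plan to $X'$ and delete the empty groups of index at least two. At most $N+1$ recharges remain, so the plan ends by $e(X')+(N+1)\Delta$. Round this number up to a multiple $Z$ of $\Delta$. Then $Z\le e(X')+(N+2)\Delta\le6N^2\Delta$, and the restricted plan is timely in $I(v,Z)$.

If $g$ exists, then execute the jobs of $X\setminus(X'\cup\{g\})$ in the tail in index order. Let $Y$ consist of one such job $j$ and its predecessors there. Job $j$ completes by
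\[
 Z+e(Y)+(N-1)\Delta\le e(X')+e(Y)+e_g\le d_j .
\]
The last inequality holds because $T\le d_j$, so the original plan completes all of $X'\cup Y\cup\{g\}$ by time $d_j$.
\end{proof}

Until \cref{sec:assemble} we work in this capped instance, and $d_j$ denotes the capped deadline. Its optimum $N'$ is at most $N$, and every deadline is at most $6N^2\Delta$.

\subsection{The Front and the Back}

Call a group of a tight plan \emph{light} if recharging is partial, its index is at least two, and its load is at most $B/2$. Under complete recharging no group is light. A \emph{loose sequence from time $t$} is a sequence of disjoint nonempty groups, each of load at most $B$, in which every job $j$ of the $a$-th group satisfies
\begin{equation}
 t+p(Y_j)+ha\le d_j-4\Delta .
 \label{eq:loose}
\end{equation}
Here $Y_j$ consists of $j$ and its predecessors in the sequence.

\begin{lemma}[Structure]
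\label{lem:structure}
There are an index $u$ and
\begin{enumerate}[label=(\roman*),nosep]
\item a tight timely plan $F$, the \emph{front}, that uses jobs from $\{1,\ldots,u\}$ in index order and has $O(L)$ groups that are not light, and
\item a loose sequence from the end of $F$, the \emph{back}, that uses jobs from $\{u+1,\ldots,v\}$,
\end{enumerate}
which together contain between $N'-O(L)$ and $N'$ jobs.
\end{lemma}
\begin{proof}
Start from a tight timely plan with $N'$ jobs. Under complete recharging, merging two consecutive groups of positive index increases no nominal time. In that case we may assume that any two such groups have total load above $B$.

\emph{Creating slack.}
Call $G_i$ \emph{dense} if $i\ge2$, $b(G_i)>B/4$, and $|G_i|\le L$. If there are at least 24 dense groups, then let $G_k$ be the 24th, let $T$ be the nominal time of its last job, and delete the first 24 dense groups. Otherwise let $G_k$ be the last group and put $T=\infty$. The plan remains timely. We call what remains of $G_0,\ldots,G_k$ the \emph{opening}.

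At most $26+N/L=O(L)$ of $G_0,\ldots,G_k$ have load above $B/4$. Under complete recharging this implies $k=O(L)$. Renumber the opening as $G_0,\ldots,G_{k'}$. If $T$ is finite, then the deleted groups account for at least $24(h+B/4)\ge6\Delta$ of virtual time. By \cref{lem:plans}(d),
\begin{equation}
 p(\text{opening})+hk'-B_0\le T-6\Delta,
 \qquad V_j\le d_j-6\Delta\ \text{ after the opening}.
 \label{eq:slack}
\end{equation}

\emph{Sorting the opening.}
Let $P_i=b(G_0\cup\cdots\cup G_i)$ and $P_{-1}=0$. Call an index $i\le k'$ \emph{roomy} if recharging is partial, $i\ge2$, and $b(G_i)\le B/4$. Only $O(L)$ indices are not roomy.

For a job $j$ of the opening, let $O_j$ be the set of opening jobs with index at most $j$. Give $j$ the interval $[b(O_j)-b_j,\,b(O_j)]$, and move it to the first group $i$ with $b(O_j)\le P_i$. List each group in index order. Now delete $j$ if $b_j>B/4$, or if the interior of its interval contains $P_1$, or if that interior contains $P_{i-1}$ for some index $i$ that is not roomy. The first rule deletes at most three jobs for each old group of load above $B/4$. The other rules delete at most one job per point. We therefore lose $O(L)$ jobs. Make the budgets tight.

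If $i$ is not roomy, then the intervals in the new $G_i$ lie in $[P_{i-1},P_i]$, so its load has not grown. If $i$ is roomy, then they lie in $[P_{i-1}-B/4,P_i]$, so the new $G_i$ is light. The intervals in $G_2,\ldots,G_i$ all lie in $[P_1,P_i]$. By the formulas for $r_i$, no $W_i$ has grown.

Consider a job $j$ in the new $G_i$. If $i\ge1$, then $b(O_j)>P_{i-1}$. Thus, before the sorting, the last job of $O_j$ lay in a group of index at least $i$, and its nominal time was at least $W_i+e(O_j)$ for the old value of $W_i$. Its deadline is at most $d_j$. The new nominal time of $j$ is at most $W_i+e(O_j)$, so the sorted opening is timely. The sorting adds no jobs or groups, so (\ref{eq:slack}) still holds.

\emph{Cutting the plan.}
Let $u$ be the number of jobs with $d_j<T$. Jobs after the opening have deadlines at least $T$. Hence the surviving jobs of index at most $u$ form a prefix of the sorted opening. Let $F$ be this prefix, with tight budgets. By (\ref{eq:slack}), every other surviving job has $V_j\le d_j-6\Delta$. These other jobs, in their nonempty groups, form the back.

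Let $V$ be the virtual time of the last job of $F$, or $-B_0$ if $F$ has no jobs. The end $t$ of $F$ is at most $V+2B$. A job $j$ in the $a$-th group of the back has $V_j\ge V+p(Y_j)+h(a-1)$. Therefore
\[
 t+p(Y_j)+ha\le V_j+2B+h\le d_j-4\Delta .\qedhere
\]
\end{proof}

\subsection{A Dynamic Program for the Front}

The front is in index order, so we need only select its jobs and its recharges. To do this in polynomial time, we round loads to a fixed number of significant digits.

Put $\kappa=\lceil\log_2(4N^4)\rceil$. Let $\Gamma$ contain every $b_j$ and every integer $a2^s$ with integers $s\ge0$ and $0\le a<2^\kappa$. The set $\Gamma\cap[0,B]$ has polynomial size. Define the \emph{rounded load} $\widehat b(G)$ by adding the demands of $G$ in order and rounding up to $\Gamma$ after each addition. One rounding multiplies the sum by at most $1+1/(2N^4)$. For $|G|\le N$, this gives
\begin{equation}
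 b(G)\le\widehat b(G)\le(1+N^{-3})\,b(G),
 \label{eq:roundload}
\end{equation}
and $\widehat b(G)=b(G)$ if $|G|\le1$. A plan is \emph{rounded} if it lists at most $N$ jobs in index order, has $K\le N+1$, and has budgets $\beta_i\in\Gamma$ with $\beta_i\ge\widehat b(G_i)$.

\begin{lemma}[Front procedure]
\label{lem:front}
For every $u$ and $c$, we can find in polynomial time an earliest-ending timely rounded plan with $c$ jobs from $\{1,\ldots,u\}$, if one exists. If $F$ is the front in \cref{lem:structure}, then some timely rounded plan uses all but $O(L)$ jobs of $F$, uses no other jobs, and ends no later than $F$.
\end{lemma}
\begin{proof}
A state records the number of jobs considered, the number selected, the index $i$ of the current group, its budget, and its rounded load so far. We store the least nominal time for each state. A transition skips the next job, appends it if its deadline and the budget permit, or opens group $i+1$ with a chosen budget. In the last case $r_{i+1}$ depends only on $i$ and the two budgets. An earlier time dominates a later one, so this acyclic dynamic program proves the first statement.

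For the second statement, delete the empty groups of index at least two from $F$. To \emph{trim} a group, we delete a job of largest demand. This multiplies the load by at most $1-1/N$. By (\ref{eq:roundload}), the rounded load after trimming is at most the load before it. Under complete recharging, $F$ has $O(L)$ groups, and we trim them all and use the rounded loads as budgets.

Under partial recharging, suppose first that a group of index at least two contains a job with $b_j>Nh$. Take the first such group, delete one such job, and split this group and all later groups into singletons. Every affected job had waited for the energy $b_j$. It now waits for at most $N$ additional setups and for no additional energy, so its nominal time does not increase. After this step, whether or not it applied, every group of index at least two is a singleton or has load at most $N^2h$.

Next, trim each group with at least two jobs that is not light or has index at most $L+1$. This deletes $O(L)$ jobs. Replace every budget by the rounded load. A budget can grow only in a light group of index above $L+1$ that has at least two jobs. By (\ref{eq:roundload}), it grows by at most $h/N$ and remains at most $B$. The total delay is at most $h$, and it affects only groups of index above $L+1$. If such groups exist, then one of $G_2,\ldots,G_{L+1}$ has at most $N/L\le L$ jobs. Deleting it recovers $h$ for all later jobs (\cref{lem:plans}(b)).
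\end{proof}

\subsection{A Linear Program for the Back}

We now schedule the jobs $u+1,\ldots,v$ from a given time $t\ge0$. Put $D_j=d_j-t-2\Delta$, and discard the jobs with $D_j<0$. A \emph{pattern} $G$ is a nonempty multiset of at most $N$ jobs with load at most $B$. It contains job $j$ with multiplicity $G_j$, and $|G|$, $b(G)$, and $p(G)$ count multiplicities. Its duration is $\tau(G)=h+p(G)$ and its due date is $D(G)=\min_{j\in G}D_j$. We use the program
\begin{equation}
\begin{aligned}
 \max\ \sum_G|G|\,x_G\quad\text{subject to}\quad
 &\sum_GG_jx_G\le1&&\text{for every job }j,\\
 &\sum_{G:\,D(G)\le D_k}\tau(G)\,x_G\le D_k&&\text{for every job }k,\qquad x\ge0 .
\end{aligned}
\label{eq:lp}
\end{equation}

\begin{lemma}[Solving the program]
\label{lem:solve}
We can find in polynomial time a feasible solution of (\ref{eq:lp}) with polynomial support and value within two of the optimum.
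\end{lemma}
\begin{proof}
Separation in the dual is a knapsack problem, which we solve approximately (\cref{apx:solve}).
\end{proof}

Two steps below delay a job by the duration of its own group or block. We pay for such delays by deleting a few earlier groups or blocks of similar duration.

\begin{lemma}[Marking]
\label{lem:mark}
In any sequence of numbers from $[0,6N^2\Delta]$, we can mark $O(\log N)$ terms so that each unmarked term is at most $\Delta$ plus the sum of the marked terms before it.
\end{lemma}
\begin{proof}
For each integer $i\ge0$, mark the first two terms in $(2^i\Delta,2^{i+1}\Delta]$.
\end{proof}

\begin{lemma}[Value of the program]
\label{lem:value}
If a loose sequence from time $t$ contains $M\le N$ of the jobs $u+1,\ldots,v$, then (\ref{eq:lp}) has value at least $M-O(L\log N)$.
\end{lemma}
\begin{proof}
Call a group of the sequence \emph{small} if it has at most $L$ jobs, and \emph{large} otherwise. Apply \cref{lem:mark} to the durations of the small groups, and give each unmarked small group weight one. The marked groups contain $O(L\log N)$ jobs.

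A large group may last too long to be moved as a whole, so we represent its jobs separately. For each of its jobs $j$, let $k_j=\min\{N,\lfloor B/b_j\rfloor\}$, with $k_j=N$ if $b_j=0$. Give the pattern of $k_j$ copies of $j$ weight $1/N$ if $k_j=N$, and weight $b_j/B$ otherwise. Job $j$ is covered to an extent between $1-b_j/B$ and $1$. Each of the at most $L$ large groups thus loses at most one unit of value. The weighted duration for $j$ is at most $p_j+h(b_j/B+1/N)$. Hence a large group, or any part of it, costs its total $p_j$ plus at most one setup, and the terms $h/N$ add at most $h$ over the whole sequence.

It remains to check the constraint for $D_k$. Let $j$ be the last job outside the marked groups with $D_j\le D_k$; if there is none, then the left side is zero. Suppose that $j$ lies in the $a$-th group. Each weighted pattern in the constraint is an unmarked small group among the first $a$ groups, or represents a job of $Y_j$. If the $a$-th group is small, then its duration is at most $\Delta$ plus that of the marked groups before it. The left side is therefore at most
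\[
 p(Y_j)+ha+h+\Delta\le D_j\le D_k,
\]
by (\ref{eq:loose}).
\end{proof}

\subsection{Rounding the Linear Program}

We need two rounding tools. The first is a form of Bohus's bound on the discrepancy of permutations~\cite{bohus,epr}.

\begin{lemma}[Rounding in three orders]
\label{lem:orders}
Let $y$ be a rational vector with entries in $[0,1]$ and sum at most $\mu$. Suppose that its coordinates are partitioned into classes and carry up to three linear orders. In polynomial time we can round its fractional entries to zero or one so that each class sum becomes its floor or its ceiling, and the sum over each interval of each order changes by at most an integer $\rho=O(\log\mu)$.
\end{lemma}
\begin{proof}
We repeatedly move to a vertex that preserves the class sums and the sums over short runs of each order (\cref{apx:orders}).
\end{proof}

The usual rounding of a configuration program opens extra bins. Recovering the time of one extra recharge could cost us many jobs, so the second tool measures its loss in items.

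\begin{lemma}[Packing without extra bins]
\label{lem:pack}
Let $m\le N$ be a positive integer. Suppose that we are given rational weights $x_G\ge0$, with sum $m$, on a list of multisets $G$. Each multiset has at most $N$ nonnegative rational entries, whose sum is at most $B$. Let $A$ be a multiset of nonnegative rational item sizes such that, for every $\theta\ge0$,
\begin{equation}
 |\{a\in A:a\ge\theta\}|\le\sum_Gx_G\,|\{g\in G:g\ge\theta\}| .
 \label{eq:cover}
\end{equation}
In polynomial time we can pack all but $O(\log^2N)$ items of $A$ into $m$ bins of capacity $B$.
\end{lemma}
\begin{proof}
We divide each multiset recursively into nearly equal halves and round each level of the recursion with \cref{lem:orders}. A mismatch between two levels then costs at most twice the size of an item, however many items a bin contains (\cref{apx:pack}).
\end{proof}

\begin{lemma}[Back procedure]
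\label{lem:back}
Given a feasible solution of (\ref{eq:lp}) with polynomial support and value $M\le N$, we can find in polynomial time a schedule of $M-O(\sqrt N\log^{3/2}N)$ jobs that all meet their deadlines. The schedule uses only complete recharges, and it may start at any time up to $t$ with any battery level.
\end{lemma}
\begin{proof}
\emph{Blocks.}
Let $\Lambda\ge1$ be an integer with $\Lambda=\Theta(\sqrt{N\log N})$. Sort the weighted patterns by due date, and cut this list into blocks of value $\Lambda$, splitting weights where necessary. The last block may have smaller value. The duration of a block is its sum of $\tau(G)x_G$. If job $j$ occurs in a block, then the earlier blocks have total duration at most $D_j$, by the constraints of (\ref{eq:lp}).

Apply \cref{lem:mark} to the block durations and delete the marked blocks. This loses value $O(\Lambda\log N)$. If $j$ occurs in a surviving block, then
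\begin{equation}
 \text{the surviving blocks up to and including this one last at most }D_j+\Delta .
 \label{eq:blocks}
\end{equation}

\emph{Pieces.}
Lay the surviving weights $x_G$ end to end on an axis that starts at zero. Their total is at most $N$, and one unit of this axis will correspond to one recharge. Cut each block at the first and last integer points in its interval, if there are any. We obtain $O(N/\Lambda+1)$ \emph{pieces} of positive length. Each piece has integer endpoints or lies between two consecutive integers. Let $z_s$ be the length of piece $s$, and let $y_{js}$ be its sum of $G_jx_G$. Then $\sum_sy_{js}\le1$, and piece $s$ has duration $hz_s+\sum_jp_jy_{js}$.

\emph{Assigning jobs to pieces.}
Apply \cref{lem:orders} to $y$, with one class per job and with the lexicographic orders by $(s,b_j)$ and by $(s,p_j)$. Each job is assigned to at most one piece, and only to a piece in which it occurs. From each piece, remove the $\rho$ assigned jobs of largest $b_j$ and the $\rho$ assigned jobs of largest $p_j$. The remaining set $A_s$ has $|A_s|\ge\sum_jy_{js}-3\rho$. For every $\theta\ge0$ it satisfies
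\begin{equation}
 |\{j\in A_s:b_j\ge\theta\}|\le\sum_{j:\,b_j\ge\theta}y_{js},
 \label{eq:dominate}
\end{equation}
and the same inequality holds with $p_j$ in place of $b_j$. Integrating over $\theta$ gives
\[
 b(A_s)\le\sum_jb_jy_{js}\le z_sB,\qquad p(A_s)\le\sum_jp_jy_{js}.
\]

\emph{Forming groups.}
If piece $s$ has integer endpoints, then (\ref{eq:dominate}) is the hypothesis of \cref{lem:pack}. We pack all but $O(\log^2N)$ jobs of $A_s$ into $z_s$ groups. For the other pieces, we combine the sets $A_s$ that belong to the same unit interval into one group, whose load is at most $B$. We execute the jobs in the order of their pieces and fill the battery before each group.

Suppose that $j\in A_s$ and that piece $s$ ends at $\zeta$. Job $j$ lies in one of the first $\lceil\zeta\rceil$ groups. By (\ref{eq:clock}) and (\ref{eq:blocks}), it completes by
\[
 t+\sum_{s'\le s}p(A_{s'})+h(\zeta+1)+B\le t+(D_j+\Delta)+\Delta=d_j .
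\]
The total loss is $O(\Lambda\log N+(N/\Lambda+1)\log^2N)=O(\sqrt N\log^{3/2}N)$.
\end{proof}

\subsection{The Complete Algorithm}
\label{sec:assemble}

\begin{proof}[Proof of \cref{thm:tardy}]
For each choice of $N$, $v$, $Z$, $u\le v$, and $c\le N$, we construct a candidate as follows.
\begin{enumerate}[nosep]
\item In $I(v,Z)$, find an earliest-ending timely rounded plan with $c$ jobs from $\{1,\ldots,u\}$. Skip this choice if none exists. Let $t$ be the end of the plan.
\item Solve (\ref{eq:lp}) for the jobs $u+1,\ldots,v$ and time $t$. Scale the solution down if its value exceeds $N$, and apply \cref{lem:back}.
\item Append the timely tail jobs, followed by all unused jobs.
\end{enumerate}
We return the candidate with the fewest tardy jobs. There are polynomially many choices, and each takes polynomial time.

Consider $N=N^*$, the pair $(v,Z)$ of \cref{lem:horizon}, and the index $u$ of \cref{lem:structure}. By \cref{lem:front}, for some $c$ the first step selects at most $O(L)$ fewer jobs than the front contains and ends no later than the front. The back is therefore a loose sequence from $t$. By \cref{lem:solve,lem:value,lem:back}, the second step selects at most $O(\sqrt N\log^{3/2}N)$ fewer jobs than the back contains. Both steps finish by time $Z$, so the selected tail jobs are timely. Adding the losses proves the bound.
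\end{proof}

\begin{corollary}[Approximation scheme]
\label{cor:ptas}
Under either policy and for every fixed $\varepsilon\in(0,1)$, we can find a schedule with at least $(1-\varepsilon)N^*$ timely jobs in polynomial time.
\end{corollary}
\begin{proof}
There is an $N_0=O(\varepsilon^{-2}\log^3(1/\varepsilon))$ such that the error in \cref{thm:tardy} is at most $\varepsilon N^*$ whenever $N^*>N_0$. We also enumerate the tight plans with at most $N_0$ jobs and no empty group of index at least two. By \cref{lem:plans}, this finds an optimum when $N^*\le N_0$. We return the better schedule.
\end{proof}

\section{Minimizing Maximum Tardiness ($T_{\max}$)}
\label{sec:tmax}

We obtain the guarantee for maximum tardiness by reinserting the jobs that the preceding algorithm leaves tardy.

\begin{theorem}[Additive guarantee for $T_{\max}$]
\label{thm:tmax}
Under either policy, a deterministic polynomial-time algorithm finds a schedule with
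\[
 T_{\max}\le T^*_{\max}+B+O(\sqrt n\log^{3/2}n)\bigl(h+\max_jp_j\bigr)
 \le T^*_{\max}+O(\ell\sqrt n\log^{3/2}n).
\]
\end{theorem}
\begin{proof}
Let $R=O(\sqrt n\log^{3/2}n)$ be an explicit bound on the error in \cref{thm:tardy}. For an integer $\lambda\ge0$, run that algorithm with deadlines $d_j+\lambda$. Call $\lambda$ \emph{successful} if its candidate selects all but at most $R$ jobs as timely; if several candidates do so, then any of them will serve. Every $\lambda\ge T^*_{\max}$ is successful, and $T^*_{\max}\le\sum_j(e_j+\Delta)+(-d_1)^+$. Binary search finds a successful $\lambda$ such that $\lambda=0$ or $\lambda-1$ is unsuccessful. In either case $\lambda\le T^*_{\max}$.

Take the schedule of the selected jobs as a base. Insert each omitted job $j$ after the last base job that completes by $d_j+\lambda$, or at the start if there is none. Fill the battery before and after each inserted job. At each base recharge, raise the battery to the level that it reached in the base schedule, unless it is already at least that high. Every base job starts with at least its former energy, so the schedule is feasible under the same policy.

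We have added at most $R$ jobs and $2R$ recharges. By (\ref{eq:clock}), each job completes at most $R(2h+\max_jp_j)+B$ after the base completion time of the last base job at or before it, or after time zero if there is no such job. That reference time is at most $\max\{d_j+\lambda,0\}\le d_j+T^*_{\max}$, which proves the bound.
\end{proof}

\section{Hardness of Additive Approximation}
\label{sec:hardness}

The algorithm loses a little in each of about $\sqrt n$ blocks. We now show that a loss of this form is unavoidable.

\begin{theorem}[Square-root lower bound]
\label{thm:hard}
Fix $\varepsilon>0$ and either policy. It is NP-hard to distinguish the following cases:
\begin{enumerate}[label=(\roman*),nosep]
\item some schedule meets every deadline;
\item in every schedule, more than $n^{1/2-\varepsilon}$ jobs have tardiness greater than $\ell n^{1/2-\varepsilon}$.
\end{enumerate}
This holds with $B_0=0$, with $h=B\le n$, with all numbers in $O(n^2)$, and either with $e_j=1$ for all jobs or with $e_j=b_j$ for all jobs.
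\end{theorem}

The source problem is Numerical 3-Dimensional Matching, which is strongly NP-complete~\cite[problem SP16]{gj}. Its input is a target $A$ and three lists of $m$ positive integers, with total $mA$. The question is whether the entries can be divided into $m$ triples $(x,y,z)$, with one entry from each list, such that $x+y+z=A$ in every triple. We may assume that every entry is less than $A$ and that $A$ is polynomial in $m$.

We also use Behrend's theorem~\cite{behrend}. For every $Q$, one can construct in time polynomial in $Q$ a set $S\subseteq\{1,\ldots,Q\}$ of size
\[
 \sigma\ge Q\,2^{-O(\sqrt{\log Q})}
\]
in which $s+s'=2s''$ implies $s=s'=s''$.

\begin{proof}[Proof of \cref{thm:hard}]
\emph{Construction.}
Put $M=20AQ$ and
\[
 h=B=28M+4AQ+A,\qquad B_0=0 .
\]
A \emph{copy with label $s\in S$} has one job for each entry of the three lists. The demands for entries $x$, $y$, and $z$ of the respective lists are
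\[
 8M+2As+x,\qquad 9M+2As+y,\qquad 11M+4A(Q-s)+z .
\]
A \emph{round} contains one copy for each label, and there are $B$ rounds. Thus $n=3m\sigma B$. Choose either assignment of execution times, and put $w_j=e_j+2b_j$. Let $\tau$ be the sum of $w_j$ over one round. Every job of round $i$ has deadline $i\tau$.

Each demand exceeds $8M>B/4$. Hence a set of load at most $B$ has at most three jobs, and $B/2<w_j\le3B$. Also $\ell\le3B$.

\emph{Full groups.}
Call a set of jobs \emph{full} if its load is exactly $B$. After its leading multiple of $M$, each demand has a remainder below $M/5$, and $B$ has a remainder below $M$. The leading coefficients in a full set must therefore sum to 28, which forces them to be 8, 9, and 11. If the labels are $s,s',s''$, then
\[
 2A(s+s'-2s'')=A-(x+y+z).
\]
The right side has absolute value below $2A$, so both sides vanish. Thus a full set consists of three jobs with the same label whose entries form a valid triple. The jobs may still come from different rounds.

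\emph{The YES case.}
Divide each copy into full triples. Execute the rounds in order, and fill the empty battery before each triple. This recharge takes $h+B=2B$, which is twice the load of the triple. Each round therefore takes exactly $\tau$, and every deadline is met.

\emph{The NO case.}
Put $D=\lfloor\sigma/100\rfloor$, and take $Q$ large enough that $D\ge1$. Call a job \emph{bad} if its tardiness exceeds $3DB$, and \emph{good} otherwise. Suppose that a schedule has at most $D$ bad jobs. Divide it into groups at its recharges. Every group follows a recharge, because $B_0=0$.

Let $\Pi_i$ be the prefix that ends with the last good job from rounds $1,\ldots,i$. It ends by $i\tau+3DB$. Suppose that it contains $f_i$ jobs from later rounds and meets $K_i$ groups, and let $\omega_i=K_iB-b(\Pi_i)\ge0$ be its unused capacity. By (\ref{eq:clock}) and $h=B$, its duration is at least
\[
 p(\Pi_i)+BK_i=\sum_{j\in\Pi_i}w_j+\omega_i\ge i\tau-3DB+\frac{f_iB}2+\omega_i .
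\]
The last step uses the fact that $\Pi_i$ omits at most $D$ jobs of the first $i$ rounds. Consequently,
\begin{equation}
 f_i\le12D,\qquad\omega_i\le6DB\qquad\text{for every }i .
 \label{eq:waste}
\end{equation}
Now cut the schedule off after $\Pi_B$, which contains every good job. Demands are integers, so by (\ref{eq:waste}) at most $6DB$ of its groups are not full.

Call a copy \emph{spoiled} if it contains a bad job, or if it meets a group that contains a bad job or jobs from different rounds. Each bad job spoils at most three copies. Consider a group of good jobs from different rounds, and let $i$ be its earliest round. This group meets $\Pi_i$. Either it contains the last job of $\Pi_i$, or it lies within $\Pi_i$ and contains one of the $f_i$ later jobs. There are thus at most $12D+1$ such groups for each $i$. The number of spoiled copies is at most
\[
 3D+3B(12D+1)\le42DB .
\]

If an unspoiled copy met only full groups, then each of those groups would consist of jobs with the same label and the same round. They would partition the copy and solve the matching instance. In the NO case, every unspoiled copy therefore meets a group that is not full. A group meets at most three copies, so
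\[
 \sigma B-42DB\le3\cdot6DB .
\]
This gives $\sigma\le60D$, a contradiction. Every schedule therefore has more than $D$ jobs with tardiness above $3DB\ge\ell D$.

\emph{Parameters.}
We have $B=O(AQ)$ and $n=O(mAQ\sigma)$, so
\begin{equation}
 \frac D{\sqrt n}=\Omega\Bigl(\sqrt{\frac\sigma{mAQ}}\Bigr)
 \ge\frac{2^{-O(\sqrt{\log Q})}}{\sqrt{mA}} .
 \label{eq:ratio}
\end{equation}
Take $Q=(mA)^c$ for an integer constant $c>1/\varepsilon$. Since $Q\le n$, we have $\sqrt{mA}\le n^{\varepsilon/2}$, and (\ref{eq:ratio}) gives $D\ge n^{1/2-\varepsilon}$ for all sufficiently large inputs. The reduction is polynomial. Finally, $B\le n$ and every deadline is at most $3Bn\le3n^2$.
\end{proof}

The density of Behrend's set is what produces the exponent $1/2$. A round contains $\sigma$ copies and wastes $\Omega(\sigma)$ units on average, which is a fraction $Q^{-o(1)}/A$ of a battery. A sparser set of labels would waste a polynomially smaller fraction.

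\begin{remark}[Recharges of fixed duration]
\label{rem:fixed}
The threshold for $U$ also holds if every recharge fills the battery in exactly $h$ time units.

For the upper bound, multiply $h$ and all execution times by $\Phi=nB+1$, and replace $d_j$ by $\Phi d_j+nB$. Under complete recharging, a schedule acquires at most $nB$ units in total. A job is therefore timely in the scaled instance exactly when it is timely in the fixed-duration model. \Cref{thm:tardy,cor:ptas} apply, because their errors do not depend on the numbers.

For the lower bound, use $w_j=e_j+b_j\in(B/4,2B]$ in the construction. The same argument gives $f_i\le20D$ and $\omega_i\le5DB$, and then $\sigma\le81D$, which is again a contradiction. Both arguments permit $e_j=0$. That case is bin packing with due dates, in which one bin is processed every $h$ time units.
\end{remark}

\section{Related Work}
\label{sec:related}

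We compare the results with work on recharging and on bin packing, and we identify the sources of the techniques.

\subsection{Recharging and Deadlines}

The model and the question come from Kumar et al.~\cite{kumar}. Their work includes exact polynomial algorithms for equal demands, a hardness reduction from 3-Partition, and a normal form for partial recharging on which \cref{lem:plans}(c) is modeled. Yu and Oron~\cite{yu} study the parameterized complexity of the number of late jobs when recharges have fixed duration. Arbib and Marinelli~\cite{arbib} study maximum lateness in bin packing with due dates. Kellerer~\cite{kellerer} gives a PTAS for multiple knapsacks of identical capacity, which covers the fixed-duration model with zero execution times, an empty initial battery, and one common deadline. We know of no earlier tight additive bound for the recharging problem with distinct deadlines.

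\subsection{Additive Guarantees for Bin Packing}

Karmarkar and Karp~\cite{kk} round the Gilmore--Gomory program~\cite{gg} with $O(\log^2\mathrm{OPT})$ extra bins. Hoberg and Rothvoss~\cite{hr} reduce this to $O(\log\mathrm{OPT})$. A recent preprint~\cite{openai} proves NP-hardness of every constant additive error, and Doron-Arad~\cite{doronarad} gives an $\Omega(\log^*\mathrm{OPT})$ additive gap for the configuration program. We use neither result. \Cref{thm:hard} and \cref{rem:fixed} show that due dates raise the additive error from at most logarithmic to polynomial.

Our solution of (\ref{eq:lp}) follows the approximate separation method of~\cite{kk}. Eisenbrand, P\'alv\"olgyi, and Rothvo\ss~\cite{epr} connect packings with three items per bin to the discrepancy of three permutations. \Cref{lem:pack} applies that connection at each level of a tree. Its intermediate nodes resemble the containers of~\cite{hr} and the partial-load items of~\cite{doronarad}. We keep the nodes of each level nearly equal in size so that the loss can be counted in items.

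\subsection{Progression-Free Sets in Reductions}

Abboud, Bringmann, Hermelin, and Shabtay~\cite{abhs} label Subset Sum instances with Behrend's sets to stop them from mixing. They also encode a conjunction of Partition instances through successive due dates. We use both ideas. Their conclusions concern the running time of exact algorithms. We reuse the same labels in every round, limit the mixing between rounds through (\ref{eq:waste}), and turn the density of the labels into an approximation gap.

\section{Conclusions}
\label{sec:conclusions}

Unless P$=$NP, the best additive error achievable in polynomial time has exponent $1/2$ for both deadline objectives and both recharging policies, when the setup time is part of the input. The error is measured in jobs for $U$ and in multiples of $\ell$ for $T_{\max}$. The fraction of attainable deadlines that an efficient scheduler must give up therefore tends to zero as their number grows, but in the worst case no faster than about the inverse square root of that number.

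\subsection*{Open Problems}

\emph{The lower-order factor.}
Taking $Q=2^{\lceil\log_2^2(mA)\rceil}$ in (\ref{eq:ratio}) excludes an error of $\sqrt n\,2^{-c\sqrt{\log n}}$ for some constant $c$, unless NP has quasi-polynomial algorithms. We do not know whether an error of $o(\sqrt n)$ is achievable.

\emph{Small setup times.}
The upper bounds hold for every $h$, whereas the reduction uses $h=B$. The threshold for $U$ with a fixed $h$ may be smaller.

\emph{Weights, arrivals, and charging curves.}
Our deletion arguments use unit weights and the availability of every job at time zero, and (\ref{eq:clock}) uses a constant charging rate. Removing any of these assumptions would require further arguments.

\appendix
\section{Proofs}

This appendix contains the three proofs deferred from \cref{sec:tardy}.

\subsection{Proof of \cref{lem:solve} (Solving the Program)}
\label{apx:solve}

\begin{proof}
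The dual of (\ref{eq:lp}) minimizes $\sum_j\alpha_j+\sum_kD_k\gamma_k$ over $\alpha,\gamma\ge0$, subject to
\[
 \sum_jG_j\alpha_j+\tau(G)\sum_{k:\,D_k\ge D(G)}\gamma_k\ge|G|
 \qquad\text{for every pattern }G .
\]
Given $(\alpha,\gamma)$, fix a job $k$ and put $\lambda_k=\sum_{k':D_{k'}\ge D_k}\gamma_{k'}$. Give each job with $D_j\ge D_k$ the profit $1-\alpha_j-\lambda_kp_j$, which is at most one. Discard the nonpositive profits, and round the others down to multiples of $1/n$. A dynamic program that stores the least load for each cardinality and total rounded profit finds a multiset of at most $N$ jobs, with load at most $B$, of largest rounded profit.

If this profit exceeds $\lambda_kh$, then the multiset violates its dual constraint, because its due date is at least $D_k$. If this happens for no $k$, then adding $1/n$ to every $\alpha_j$ satisfies all the constraints and raises the objective by at most one. In that case we \emph{accept} the point.

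For each $\nu\in\{0,\ldots,n\}$, add the constraint that the dual objective is at most $\nu$, and run the ellipsoid method~\cite{gls} with this routine. In polynomial time, the run either accepts a point or collects polynomially many pattern constraints that prove infeasibility. Acceptance shows that the optimum of (\ref{eq:lp}) is at most $\nu+1$. Infeasibility shows, by duality, that (\ref{eq:lp}) restricted to the collected patterns has value above $\nu$.

The run for $\nu=n$ accepts, because $\alpha=1$, $\gamma=0$ is feasible. If all runs accept, then we return $x=0$. Otherwise we solve the restricted program for the largest $\nu$ whose run does not accept. Its value exceeds $\nu$, and the optimum is at most $\nu+2$.
\end{proof}

\subsection{Proof of \cref{lem:orders} (Rounding in Three Orders)}
\label{apx:orders}

\begin{proof}
Add to each class one coordinate in $[0,1)$ that makes its sum an integer. The added coordinates belong to no order.

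In each iteration, we choose disjoint \emph{runs} in each order. We then move to a vertex of the polytope of vectors in the unit cube that have the current class sums, run sums, and integral entries. Suppose that the vertex has $f'$ fractional entries. Their columns in the system of sums are linearly independent. A class with a fractional entry has at least two, so $f'\le f'/2+(\text{number of runs})$. Thus $f'$ is at most twice the number of runs.

In the first iteration, scan each order and close a run as soon as its sum reaches one; the final coordinates form one more run. Each order has at most $\mu+1$ runs, each with sum below two. Every prefix sum changes by less than two, and at most $6(\mu+1)$ fractional entries remain.

In each later iteration, suppose that $f$ entries are fractional. In each order, form runs of 12 consecutive fractional entries, leaving fewer than 12 at the end. There are at most $f/4$ runs, so $f'\le f/2$. Every prefix sum changes by at most 12.

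After $O(\log\mu)$ iterations the vector is integral. An interval is the difference of two prefixes, which gives the bound $\rho$. Removing the added coordinates leaves each class sum at its floor or its ceiling. Each iteration multiplies the common denominator by at most the determinant of a zero-one matrix, so all numbers have polynomial length.
\end{proof}

\subsection{Proof of \cref{lem:pack} (Packing without Extra Bins)}
\label{apx:pack}

\begin{proof}
Let $k=\max\{1,\lceil\log_2N\rceil\}$, and let $\rho$ be the bound of \cref{lem:orders} for $\mu=2N^2\ge m2^k$. Put $R=9\rho k+2\rho$. We will discard the $3R+1=O(\log^2N)$ largest items, which we call \emph{reserved}. We may assume that there are more items than this. Let $s$ be the smallest reserved size. If $s=0$, then the other items fit in one bin, so assume that $s>0$.

Replace every size above $s$ by $s$, both in $A$ and in the multisets $G$. This preserves (\ref{eq:cover}). Each reserved item now has size $s$, and the other items keep their sizes.

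\emph{Balanced trees.}
Pad each $G$ with zeros to $2^k$ entries $g_0\ge g_1\ge\cdots\ge g_{2^k-1}$. For $0\le i\le k$ and $0\le r<2^i$, create a \emph{node} $(G,i,r)$ at level $i$, with weight $x_G$ and value
\[
 c(G,i,r)=\sum_{a\equiv r\ (\mathrm{mod}\ 2^i)}g_a+2^{-i}\Bigl(B-\sum_ag_a\Bigr).
\]
A node at level zero has value $B$. For $i<k$, the value of $(G,i,r)$ is the sum of the values of its \emph{children} $(G,i+1,r)$ and $(G,i+1,r+2^i)$. At level $k$, we have $c(G,k,r)\ge g_r$.

The entries of $G$ are sorted, so by telescoping, two of its nodes at the same level differ in value by at most $g_0\le s$. Their average is $B/2^i$. Hence
\begin{equation}
 |c(G,i,r)-B/2^i|\le s .
 \label{eq:balanced}
\end{equation}
Let $\mu_i(\theta)$ be the total weight of the nodes at level $i$ with value at least $\theta$. The total weight of level $i$ is $m2^i$.

\emph{Rounding each level.}
For each $i<k$, apply \cref{lem:orders} to the fractional parts of the weights at level $i$, and add back the integer parts. We use one class and three orders: by the value of the node, by the value of its first child, and by the value of its second child. The result selects exactly $m2^i$ nodes, counted with multiplicity. The number of selected nodes with value at least $\theta$ is within $\rho$ of $\mu_i(\theta)$.

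Give each selected node two \emph{sockets} at level $i+1$, with the values of its children. There are $m2^{i+1}$ such sockets. The number with value at least $\theta$ is within $2\rho$ of $\mu_{i+1}(\theta)$.

\emph{Joining the levels.}
At a level $1\le i<k$, the numbers of selected nodes and of sockets are equal. Their counts above any threshold differ by at most $3\rho$. Hence the $(a+3\rho)$-th largest node has value at most that of the $a$-th largest socket. We insert it there, and we insert the remaining nodes, at most $3\rho$ in number, into the remaining sockets arbitrarily. By (\ref{eq:balanced}), each of these \emph{exceptional} nodes exceeds its socket by at most $2s$.

At level $k$, (\ref{eq:cover}) shows that at most $\mu_k(\theta)$ items have size at least $\theta$. After we set aside the $2\rho$ largest items, the others therefore fit into distinct sockets in sorted order.

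We obtain $m$ trees, one for each selected node at level zero, and we regard each tree as a bin. Its load is at most $B$ plus the excesses of its exceptional nodes. There are at most $3\rho k$ exceptional nodes in all, and so at most $3\rho k$ overloaded bins. From each such bin, set items aside until it fits. This removes at most its overload plus $s$. The total size set aside is at most
\[
 2\rho s+3\rho k\cdot2s+3\rho k\cdot s=Rs .
\]

\emph{Using the reserved items.}
At most $R$ reserved items have been set aside, so at least $2R+1$ remain in the bins. Discard all the reserved items. This leaves at least $2R+1$ holes of size $s$. The other items that we set aside have size at most $s$ each and at most $Rs$ in total. Next fit places them in the holes, because any two consecutive holes that it uses receive more than $s$. Every unreserved item is now packed at its original size.
\end{proof}

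\end{document}
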